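# A DESCENT METHOD FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH RATE GIVEN BY THE ESSENTIAL NUMERICAL RANGE OF THE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

A derivative-free descent method is constructed for strongly monotone variational inequalities in a Hilbert space, when the mapping is bounded on bounded sets and Fréchet differentiable at the solution. The method solves affine auxiliary problems exactly and needs no constant of the mapping. It converges globally, and its R-factor per evaluation of the mapping is at most the convergence factor of the essential numerical range of the derivative. In infinite dimension this factor is optimal among deterministic methods that evaluate only at feasible points, in the worst case over feasible sets and orthogonally similar derivatives.

**Keywords:** Variational inequality, Gap function, Descent method, Essential numerical range, Optimal convergence factor

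## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $\mathbb S\subseteq H$ is nonempty, closed and convex. Given $F:\mathbb S\to H$, we seek $x^*\in\mathbb S$ with
$$(VIP)\qquad \langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\mathbb S.\tag{1}$$

Descent methods solve (1) by driving a gap function to zero. Fukushima [2] introduced the regularized gap function for this purpose. Zhu and Marcotte [3] allowed a general regularizing term $\Omega$, Konnov, Kum and Lee [4] worked in Hilbert spaces, and Ng and Tan [5] treated locally Lipschitz mappings. Sadhu and Nahak [1, Theorem 7.2] proved strong convergence for a general $\Omega$ in a Hilbert space. They assume that $F$ is strongly monotone with modulus $\mu$, that $F$ and $\nabla F$ are Lipschitz on bounded sets, that the two partial gradients of $\Omega$ satisfy a compatibility condition, and that the Armijo parameter is below $\mu$. Their theorem gives no rate.

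For an $L$-Lipschitz mapping, $O((L/\mu)\log(1/\varepsilon))$ evaluations give accuracy $\varepsilon$ [6]. Finer rates are known mainly for equations. For linear equations they come from polynomial approximation on the spectrum [7, 8] or on the numerical range [9], and Azizian et al. [10] apply this theory locally to unconstrained games. Under constraints the error is no longer given by a polynomial in the derivative. Li, Lestas and Nagahara [11] transfer certain Lyapunov rate bounds to constrained minimization.

Quasi-Newton methods give a second group of results. Griewank [12] bounded the local rate of Broyden's method for equations by an essential norm. For generalized equations, local superlinear convergence holds if the initial error in the derivative is small and Hilbert–Schmidt [13]. Jiang and Mokhtari [14] obtain global superlinear convergence for strongly monotone equations in $\mathbb R^d$ by online learning. Latafat, Tatarenko and Bemporad [15] show that the regularized gap decreases along extragradient steps, and use it to globalize fast directions supplied by the user.

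In this paper we determine the best convergence factor that can be guaranteed from the derivative $A=\nabla F(x^*)$ under arbitrary convex constraints. It is the factor $\rho_e(A)$ of the *essential* numerical range of $A$, defined in Section 2. Let $x_{[N]}$ be the iterate available after $N$ evaluations of $F$. Suppose that $F$ is strongly monotone, bounded on bounded sets and differentiable at the single point $x^*$, and that $\Omega$ lies between two positive multiples of $\|x-y\|^2$. Then one method, which knows nothing about $A$ or $\mu$, satisfies
$$\limsup_{N\to\infty}\|x_{[N]}-x^*\|^{1/N}\le\rho_e(A).\tag{2}$$
Thus a compact part of $A$, however large, does not affect the bound. The underlying estimate is non-asymptotic: any $r$ directions may be left out of the numerical range at the price of $O((r+1)\log(r+2))$ evaluations. No strict complementarity or regularity of $\mathbb S$ is needed. For every coercive $A$ in infinite dimension we prove a matching lower bound for deterministic feasible methods, on problems whose derivative is orthogonally similar to $A$.

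Only evaluations of $F$ are counted. The auxiliary problems are affine, with an operator equal to a multiple of the identity plus a finite-rank term, and are assumed to be solved exactly.

The main observation is that the multistep schemes certified to have a given rate form a convex set, and that a trial which fails to reduce the gap enough separates the current scheme from a good one. Several tools are borrowed. The conformal map comes from semi-iterative methods [7]. Frequency-domain certificates and the convex design of algorithms come from control theory [16, 17]. Failures are counted by the perceptron argument [18], in the spirit of [14]. The lower bound combines a resisting oracle as in [19] with block-diagonal compressions as in [20].

Section 2 collects definitions and Section 3 treats the gap function. Sections 4 and 5 introduce and analyse the auxiliary problems. The algorithm is stated in Section 6, its convergence is proved in Section 7, and its optimality in Section 8. Section 9 concludes.

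## 2. Preliminaries

**Assumption 2.1.** For some $\mu>0$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in\mathbb S.$$
Problem (1) has a solution $x^*$, necessarily unique. There are a linear operator $A$ with $\|A\|\le L$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that
$$\|F(x)-F(x^*)-A(x-x^*)\|\le\omega(\|x-x^*\|)\,\|x-x^*\|,\quad\forall x\in\mathbb S.\tag{3}$$

Condition (3) says that $F$ is Fréchet differentiable at $x^*$ relative to $\mathbb S$ and bounded on bounded sets. The hypotheses of [1, Theorem 7.2] imply Assumption 2.1.

After a translation, we may replace $H$ by the closed span of $\mathbb S-\mathbb S$, and $F$ by its projection onto that space. This changes none of the numbers $\langle F(x),x-y\rangle$, $x,y\in\mathbb S$, and it replaces $A$ by a compression. *We make this reduction through Section 7.* Apply strong monotonicity to $x^*+t(x-x^*)$ and $x^*+t(y-x^*)$, and let $t\downarrow0$. This gives
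$$\langle Av,v\rangle\ge\mu\|v\|^2\tag{4}$$
for $v\in\mathbb S-\mathbb S$. The positive multiples of these vectors are dense, so (4) holds on $H$.

**Definition 2.1.** For a closed subspace $Y\subseteq H$, let $W(A;Y)$ be the closure of $\{\langle Av,v\rangle:v\in Y_{\mathbb C},\ \|v\|=1\}$, where $Y_{\mathbb C}$ is the complexification of $Y$. The *essential numerical range* [21] is
$$W_e(A)=\bigcap_{\operatorname{codim}Y<\infty}W(A;Y).$$

Compact perturbations leave $W_e(A)$ unchanged, and passing to a compression can only shrink it.

**Definition 2.2.** A set $K\subset\{\operatorname{Re}\lambda>0\}$ is *admissible* if it is nonempty, compact, convex and symmetric about the real axis. Its *convergence factor* is
$$\rho(K)=\inf_{n\ge1}\ \inf_{\deg p\le n,\ p(0)=1}\ \max_{\lambda\in K}|p(\lambda)|^{1/n}.\tag{5}$$

By (4) and the Toeplitz–Hausdorff theorem, $W(A;Y)$ is admissible if $Y\ne\{0\}$. If $\dim H=\infty$, then $W_e(A)$ is the intersection of a downward directed family of admissible sets, so it is admissible too. We then put $\rho_e(A)=\rho(W_e(A))$. If $\dim H<\infty$, we put $\rho_e(A)=0$.

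By (5), $\rho$ is monotone under inclusion, and the factor of the closed $\delta$-neighbourhood of $K$ tends to $\rho(K)$ as $\delta\downarrow0$. By compactness, every neighbourhood of $W_e(A)$ contains some $W(A;Y)$ with $Y$ of finite codimension. Hence
$$\rho_e(A)=\inf\{\rho(K):K\text{ admissible},\ K\supseteq W(A;Y),\ \operatorname{codim}Y<\infty\}.\tag{6}$$
In finite dimension (6) follows by taking $Y=\{0\}$ and $K=\{1\}$.

We use two classical facts.

**Proposition 2.1.** (i) ([7, 8]) *Let $K$ be admissible and not a point. Let $\psi$ map the open unit disc conformally onto the complement of $K$ in the Riemann sphere, with $\psi(0)=\infty$. Then $\rho(K)=|\psi^{-1}(0)|\in(0,1)$.*

(ii) ([22, Chapter 2]) *If $f$ maps the open unit disc conformally onto a domain starlike about $f(0)=0$, then $\operatorname{Re}(\zeta f'(\zeta)/f(\zeta))>0$ in the disc.*

## 3. Gap function and its properties

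**Assumption 3.1.** The function $\Omega:\mathbb S\times\mathbb S\to\mathbb R$ satisfies, for some $0<m\le M$,
$$\tfrac m2\|x-y\|^2\le\Omega(x,y)\le\tfrac M2\|x-y\|^2 .$$

For the functions $\Omega$ of [1], these bounds follow from uniform strong convexity in $y$ and from the Lipschitz condition in [1, Theorem 4.2], on which the convergence proof there relies. Remark 7.1 covers an upper bound that holds only on bounded sets. As in [1, 3], put
$$g(x)=\sup_{y\in\mathbb S}\{\langle F(x),x-y\rangle-\Omega(x,y)\}.$$
The only value of $F$ needed to compute $g(x)$ is $F(x)$.

**Lemma 3.1.** *Let $\alpha=\frac\mu2\min\{1,\mu/M\}$. Then*
$$g(x)\ge\alpha\|x-x^*\|^2,\quad\forall x\in\mathbb S.\tag{7}$$
*If $w\in\mathbb S$ and $u\in H$ satisfy $\langle u,y-w\rangle\ge0$ for all $y\in\mathbb S$, then*
$$g(x)\le\langle u,x-w\rangle+\tfrac1{2m}\|F(x)-u\|^2,\quad\forall x\in\mathbb S.\tag{8}$$

*Proof.* For (7) we follow [1, Theorem 4.2]. We have $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$. The choice $y=x+t(x^*-x)$ therefore gives $g(x)\ge(t\mu-Mt^2/2)\|x-x^*\|^2$. Take $t=\min\{1,\mu/M\}$.

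For (8), note that
$$\langle F(x),x-y\rangle-\Omega(x,y)\le\langle u,x-w\rangle+\|F(x)-u\|\,\|x-y\|-\tfrac m2\|x-y\|^2,$$
and maximize over $\|x-y\|$. $\square$

In particular, $g$ is nonnegative and vanishes exactly at $x^*$.

## 4. Auxiliary variational inequalities with memory

Fix $\beta\in(0,1)$ and an integer $n\ge2$. A *scheme* is a tuple
$$\theta=(a_0,\dots,a_{n-1};\ b_1,\dots,b_{n-1};\ R_0,\dots,R_{n-1})$$
of real numbers $a_i,b_i$ and Hilbert–Schmidt operators $R_i$. Schemes form a Hilbert space with
$$\|\theta\|^2=\sum a_i^2+\sum b_i^2+\sum\|R_i\|_{HS}^2 .$$
Write $B_i=a_iI+R_i$. We also use the constant $b_0=-1$, which is not a coordinate of $\theta$. Let $\Theta_n$ be the closed convex set defined by
$$|a_i|,\ |b_i|,\ \|R_i\|\le n,\qquad a_0\ge\tfrac1n,\qquad\langle B_0v,v\rangle\ge\tfrac1n\|v\|^2\quad\forall v\in H,$$
where $\|R_i\|$ is the operator norm. It contains the scheme $\theta^0$ with $a_0=1$ and all other coordinates zero.

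A *sweep* with $\theta\in\Theta_n$ from $w_0\in\mathbb S$ produces $w_1,\dots,w_n\in\mathbb S$. With the notation
$$s_j=\beta^{-j}(w_j-w_{j-1}),\qquad\varphi_j=\beta^{-j}(F(w_j)-F(w_{j-1})),$$
the point $w_j$ is the solution of
$$(AVIP)\qquad\langle u_j,y-w_j\rangle\ge0,\quad\forall y\in\mathbb S,\tag{9}$$
where
$$u_j=F(w_{j-1})+B_0(w_j-w_{j-1})+\beta^j\sum_{i=1}^{j-1}(B_is_{j-i}+b_i\varphi_{j-i}).$$
This is the auxiliary problem of [1, Section 5] with $\Gamma(x,y)=B_0y$ and an added memory term. It has a unique solution because $B_0$ is coercive. Given $F(w_0)$, a sweep costs $n$ evaluations. The sweep *succeeds* if
$$g(w_n)\le n^5\beta^{2n}g(w_0),\tag{10}$$
and *fails* otherwise.

Keep the vectors $s_j,\varphi_j$ of a sweep fixed. For any scheme $\theta'$ put $v_0(\theta')=0$ and
$$v_j(\theta')=\sum_{i=0}^{j-1}(B'_is_{j-i}+b'_i\varphi_{j-i}),$$
$$\ell(\theta')=\sum_{j=1}^n\big\langle\varphi_j+v_j(\theta')-\beta^{-1}v_{j-1}(\theta'),\,s_j\big\rangle,\qquad Z=\sum_{j=1}^n(\|s_j\|^2+\|\varphi_j\|^2).$$
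The function $\ell$ is affine and is known once the sweep has ended. The Cauchy–Schwarz inequality gives $\|v_j(\theta')-v_j(\theta'')\|\le\sqrt{2Z}\,\|\theta'-\theta''\|$ and $\sum\|s_j\|\le\sqrt{nZ}$. Therefore
$$\|\nabla\ell\|\le\sqrt{8n}\,Z/\beta.\tag{11}$$

**Lemma 4.1.** *If a sweep with $\theta\in\Theta_n$ fails, then $Z>0$ and*
$$g(w_0)<\frac{4Z}{mn^2},\qquad\ell(\theta)\le\frac{8(1+M)}{m\beta^2n}\,Z.\tag{12}$$

*Proof.* Put $u_0=F(w_0)$. Since $b_0=-1$, we have $u_j=F(w_j)+\beta^jv_j(\theta)$ for $0\le j\le n$. The bounds defining $\Theta_n$ give
$$\|v_n(\theta)\|\le2n\sum_j(\|s_j\|+\|\varphi_j\|)\le2n\sqrt{2nZ}.$$
By (8) with $x=w=w_n$ and $u=u_n$, we get $g(w_n)\le4n^3\beta^{2n}Z/m$. As (10) is violated, the first inequality of (12) follows, and so does $Z>0$.

The $j$th term of $\ell(\theta)$ equals $\beta^{-2j}\langle u_j-u_{j-1},w_j-w_{j-1}\rangle$. For $j\ge2$ it is nonpositive, by (9) for the indices $j$ and $j-1$. Hence $\ell(\theta)\le\beta^{-2}\chi$, where $d=w_1-w_0$ and $\chi=\langle B_0d,d\rangle\ge\|d\|^2/n$.

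Inequality (9) with $j=1$ and $y=w_0$ gives $\chi\le-\langle F(w_0),d\rangle$. Taking $y=w_0+td$ with $t=1/((1+M)n)$ in the definition of $g$, we obtain
$$g(w_0)\ge t\chi-\tfrac12Mt^2n\chi\ge\tfrac12t\chi.$$
Thus $\ell(\theta)\le2(1+M)n\beta^{-2}g(w_0)$, and the second inequality follows from the first. $\square$

After a failure, the scheme is replaced by
$$\theta^+=\Pi_{\Theta_n}\Big(\theta+\frac{\nabla\ell}{n^2Z}\Big),\tag{13}$$
where $\Pi$ denotes the metric projection. By (11),
$$\|\theta^+-\theta\|\le3/\beta.\tag{14}$$

**Remark 4.1.** Starting from $\theta^0$, all $R_i$ keep finite rank and (13) is a finite-dimensional convex program. Indeed, let $P$ be the orthogonal projection onto the span of all vectors $s_j$ used so far. Inductively, the map $R_i\mapsto PR_iP$ fixes the argument of $\Pi_{\Theta_n}$ in (13). It is nonexpansive and maps $\Theta_n$ into itself, so it also fixes $\theta^+$.

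## 5. Properties of the auxiliary problems

We construct a scheme $\theta^*$ towards which (13) moves. It is used only in the analysis.

**Lemma 5.1.** *Let $K$ be admissible and $\rho(K)<\beta<1$. There are real polynomials $a,b$ with $b(0)=-1$, and $\eta_0>0$, such that*
$$\operatorname{Re}\big[\lambda+(1-\zeta/\beta)(a(\zeta)+b(\zeta)\lambda)\big]\ge\eta_0,\quad\forall\,|\zeta|\le1,\ \lambda\in K.\tag{15}$$

*Proof.* Enlarging $K$ slightly, we may assume that it is not a point. Normalize the map of Proposition 2.1(i) by $\psi(\zeta)=-c_0/\zeta+O(1)$ with $c_0>0$. By the symmetry of $K$, its Laurent coefficients are real. On $(0,1)$ we have $\psi'>0$, and $\psi$ increases from $-\infty$ to a point of $K$. Hence $\psi(\rho)=0$, where $\rho=\rho(K)$.

The functions $q_0(\zeta)=1/(\zeta\psi'(\zeta))$ and $p_0=-\psi q_0$ are holomorphic in the disc. They satisfy $q_0(0)=0$, $q_0(\rho)>0$ and $p_0(\rho)=0$.

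Let $\lambda\in K$. Since $K$ is convex, $f=1/(\lambda-\psi)$ maps the disc conformally onto a domain starlike about $0$. Proposition 2.1(ii) gives
$$\operatorname{Re}(p_0(\zeta)+q_0(\zeta)\lambda)=\operatorname{Re}\frac{f(\zeta)}{\zeta f'(\zeta)}>0,\qquad|\zeta|<1.$$

Put $p(\zeta)=p_0(\rho\zeta/\beta)/q_0(\rho)$ and $q(\zeta)=q_0(\rho\zeta/\beta)/q_0(\rho)$. These functions are holomorphic near the closed unit disc. By compactness, $\operatorname{Re}(p+q\lambda)$ has a positive minimum over $|\zeta|\le1$, $\lambda\in K$. Since $p(\beta)=0$, $q(\beta)=1$ and $q(0)=0$, we can write
$$p=(1-\zeta/\beta)a,\qquad q=1+(1-\zeta/\beta)b,$$
with $a,b$ holomorphic near the closed disc and $b(0)=-1$. Replace $a$ and $b$ by Taylor polynomials of sufficiently high degree. $\square$

Call a sweep *$\epsilon$-linear* if $\sum_{j=1}^n\|\varphi_j-As_j\|^2\le\epsilon^2Z$.

**Theorem 5.1.** *Let Assumptions 2.1 and 3.1 hold. Let $Y$ be a closed subspace of codimension $r<\infty$, let $K\supseteq W(A;Y)$ be admissible, and let $\rho(K)<\beta<1$. There are positive constants $c,\epsilon,n_0,C_0$, depending only on $K,\beta,\mu,L,m,M$, with the following property. For each $n\ge n_0$ there is $\theta^*\in\Theta_n$ with $\|\theta^*\|^2\le C_0(r+1)$ such that every failed $\epsilon$-linear sweep, with any $\theta\in\Theta_n$, satisfies*
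$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-c/n^2.\tag{16}$$

*Proof.* (i) *Construction of $\theta^*$.* Let $Q$ be the projection onto $Y$ that is orthogonal for the inner product $\frac12(\langle Av,w\rangle+\langle Aw,v\rangle)$. Then $\|Q\|^2\le L/\mu$, the operator $I-Q$ has rank $r$, and
$$\operatorname{Re}\langle Av,v\rangle=\operatorname{Re}\langle AQv,Qv\rangle+\operatorname{Re}\langle A(v-Qv),v-Qv\rangle,\quad v\in H_{\mathbb C}.\tag{17}$$
Let $Q^{\mathsf T}$ be the adjoint of $Q$ for the original inner product. Let $a_i^*,b_i^*$ be the coefficients of the polynomials in Lemma 5.1, and put
$$X_i=a_i^*I+b_i^*A,\qquad R_i^*=Q^{\mathsf T}X_iQ-X_i.$$
Since $R_i^*=-(I-Q)^{\mathsf T}X_iQ-X_i(I-Q)$, this operator has rank at most $2r$. Its operator norm is at most $(1+L/\mu)(|a_i^*|+L|b_i^*|)$. For $n$ above the degrees of $a$ and $b$, these data define a scheme $\theta^*$ with $\|\theta^*\|^2\le C_0(r+1)$.

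(ii) *Positivity.* With $B^*(\zeta)=\sum_iB_i^*\zeta^i$, define
$$G(\zeta)=A+(1-\zeta/\beta)\big(B^*(\zeta)+b(\zeta)A\big)=A+(1-\zeta/\beta)\,Q^{\mathsf T}\big(a(\zeta)I+b(\zeta)A\big)Q.$$
For $v\in H_{\mathbb C}$ we have $\langle AQv,Qv\rangle=\lambda\|Qv\|^2$ with some $\lambda\in K$. Hence (4), (15) and (17) give, for $|\zeta|\le1$,
$$\operatorname{Re}\langle G(\zeta)v,v\rangle\ge\mu\|v-Qv\|^2+\eta_0\|Qv\|^2\ge\eta\|v\|^2,\tag{18}$$
where $\eta=\frac12\min\{\mu,\eta_0\}$. Moreover $G(0)=B_0^*$, and (15) at $\zeta=0$ gives $a_0^*\ge\eta_0$. So $\theta^*\in\Theta_n$ for all $n$ above a threshold that depends only on $K,\beta,\mu,L$.

(iii) *A lower bound for $\ell(\theta^*)$.* Put $q=1+(1-\zeta/\beta)b$ and
$$D=\max_{|\zeta|=1}|q(\zeta)|,\qquad c=\frac{\eta}{3(2+4L^2)},\qquad\epsilon=\min\Big\{\frac12,\frac cD\Big\}.$$
Consider an $\epsilon$-linear sweep. Let $E=\sum\|s_j\|^2$, $s(\zeta)=\sum s_j\zeta^j$ and $e(\zeta)=\sum(\varphi_j-As_j)\zeta^j$. From $Z\le(1+2L^2)E+2\epsilon^2Z$ we get $\eta E\ge3cZ$.

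For $1\le j\le n$, the vector $\varphi_j+v_j(\theta^*)-\beta^{-1}v_{j-1}(\theta^*)$ is the coefficient of $\zeta^j$ in $G(\zeta)s(\zeta)+q(\zeta)e(\zeta)$. Parseval's identity and (18) yield
$$\ell(\theta^*)=\frac1{2\pi}\int_{|\zeta|=1}\operatorname{Re}\langle Gs+qe,s\rangle\,|d\zeta|\ge\eta E-D\epsilon Z\ge2cZ.$$

(iv) *Progress.* Choose $n_0$ so that $n\ge n_0$ implies $\theta^*\in\Theta_n$ and
$$\frac{8(1+M)}{m\beta^2n}\le c,\qquad\frac8{\beta^2n}\le c.$$
If the sweep fails, Lemma 4.1 gives $\ell(\theta)\le cZ$. Hence $\langle\nabla\ell,\theta^*-\theta\rangle\ge cZ$. By (11) and the nonexpansiveness of the projection,
$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{2c}{n^2}+\frac8{\beta^2n^3},$$
which implies (16). $\square$

If $\omega\equiv0$, every sweep is $\epsilon$-linear. In general we have the following.

**Lemma 5.2.** *Given $\beta,n$ and $\epsilon>0$, there is $\delta>0$, depending only on these numbers and on $L,\omega,\alpha,m$, such that every failed sweep with $\theta\in\Theta_n$ and $\|w_0-x^*\|\le\delta$ is $\epsilon$-linear.*

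*Proof.* Let $\Lambda=(6n^3(L+1))^n$, and take $\delta$ with $\omega(\Lambda\delta)\le1$. Suppose that $d_j=\max_{i<j}\|w_i-x^*\|\le\Lambda\delta$. Then $\|F(w_i)-F(x^*)\|\le(L+1)d_j$ for $i<j$, and the definition of $u_j$ gives
$$\|u_j-F(x^*)-B_0(w_j-x^*)\|\le6n^2(L+1)d_j.$$
By (1) and (9), $\langle u_j-F(x^*),w_j-x^*\rangle\le0$. The coercivity of $B_0$ now gives $\|w_j-x^*\|\le6n^3(L+1)d_j$. By induction, $\|w_j-x^*\|\le\Lambda\|w_0-x^*\|$ for all $j\le n$.

Using (3), and then (7) and (12), we obtain
$$\sum_j\|\varphi_j-As_j\|^2\le4n\beta^{-2n}\Lambda^2\omega(\Lambda\delta)^2\|w_0-x^*\|^2\le\frac{16\Lambda^2\omega(\Lambda\delta)^2}{\alpha mn\beta^{2n}}\,Z.$$
This is at most $\epsilon^2Z$ for small $\delta$. $\square$

## 6. Descent algorithm

Fix, once and for all, an enumeration $(\beta_i,n_i)$, $i\ge1$, of the pairs with $\beta\in\mathbb Q\cap(0,1)$, $n\ge2$ and $n^5\beta^{2n}\le\frac12$. Put
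$$\gamma_i=\beta_i\,n_i^{5/(2n_i)},\qquad h(N)=\frac N{\log(N+e)}.$$
A successful sweep with the $i$th pair multiplies the gap by at most $\gamma_i^{2n_i}\le\frac12$. The function $h$ is increasing and unbounded, with $h(N)\le N$ and $h(N)=o(N)$.

Each index $i$ has its own scheme $\theta_i$ and failure count $f_i$. The letter $N$ denotes the number of evaluations of $F$ made so far.

**Algorithm**

**Step 0:** Choose $x^0\in\mathbb S$ and evaluate $F(x^0)$. Set $z^0=x^0$ and $k=l=0$. For every $i$, set $\theta_i=\theta^0\in\Theta_{n_i}$ and $f_i=0$.

**Step 1:** STOP if $g(x^k)=0$. Call $i$ *available* if $2^in_i(f_i+1)\le h(N)$. If no index is available, go to Step 3.

**Step 2:** *Sweep.* Among the finitely many available indices, take one with least $\gamma_i$. Run a sweep from $w_0=x^k$ with $(\beta_i,n_i,\theta_i)$. If it succeeds, set $x^{k+1}=w_{n_i}$. If it fails, set $x^{k+1}=x^k$, update $\theta_i$ by (13), and increase $f_i$ by one. Go to Step 4.

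**Step 3:** *Safeguard.* Compute
$$z^{l+1}=\Pi_{\mathbb S}\Big(z^l-\frac{F(z^l)}{(l+1)\max\{1,\|F(z^l)\|\}}\Big)$$
and evaluate $F(z^{l+1})$. Set $x^{k+1}=z^{l+1}$ if $g(z^{l+1})<g(x^k)$, and $x^{k+1}=x^k$ otherwise. Increase $l$ by one.

**Step 4:** Increase $k$ by one and return to Step 1.

Let $x_{[N]}$ be the latest iterate available after $N$ evaluations. If the algorithm stops, put $x_{[N]}=x^*$ from then on. All evaluation points lie in $\mathbb S$, and $g(x^k)$ is nonincreasing.

The availability rule ensures $n_if_i\le2^{-i}h(N)$. Among the first $N$ evaluations, therefore,
$$\text{completed failed sweeps use at most }h(N),\text{ and each sweep begun has length at most }h(N)/2.\tag{19}$$

## 7. Convergence of the descent method

**Lemma 7.1.** *For each $\varepsilon>0$ there is $N_1$, depending only on $\varepsilon,\mu,L,m,M,\omega,\|F(x^*)\|$ and $g(x^0)$, such that $g(x_{[N]})\le\varepsilon$ for $N\ge N_1$.*

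*Proof.* Let $N>4$ satisfy $1+2h(N)\le N/2$, and suppose that the algorithm has not stopped. By (19), one of the following cases occurs.

*Case 1: at least $N/4$ evaluations belong to completed successful sweeps.* By (19) there are at least $\frac12\log(N+e)$ such sweeps, and each at least halves the gap.

*Case 2: Step 3 has been executed at least $N/4$ times.* Since the projection is nonexpansive,
$$\|z^{l+1}-x^*\|^2\le\|z^l-x^*\|^2-\frac{2\mu\|z^l-x^*\|^2}{(l+1)\max\{1,\|F(z^l)\|\}}+\frac1{(l+1)^2}.$$
Hence $\|z^l-x^*\|^2\le R^2:=g(x^0)/\alpha+2$. By (3),
$$\max\{1,\|F(z^l)\|\}\le\Phi:=1+\|F(x^*)\|+(L+\omega(R))R.$$
Summing the first inequality shows that some $l\le N/4$ satisfies
$$\|z^l-x^*\|^2\le\frac{\Phi R^2}{2\mu\log(N/4)}.$$
By (8) with $w=x^*$ and $u=F(x^*)$,
$$g(x_{[N]})\le g(z^l)\le\|F(x^*)\|\,\|z^l-x^*\|+\frac{(L+\omega(R))^2}{2m}\|z^l-x^*\|^2.$$

In both cases the bound tends to zero as $N\to\infty$ and involves only the stated quantities. $\square$

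We can now prove the main result.

**Theorem 7.1 (Global convergence and rate).** *Let Assumptions 2.1 and 3.1 hold, and let $x^0\in\mathbb S$ be arbitrary.*

(a) *Let $Y$ be a closed subspace of codimension $r<\infty$, let $K\supseteq W(A;Y)$ be admissible, and let $\rho(K)<\gamma<1$. Then, for all $N\ge1$,*
$$\alpha\|x_{[N]}-x^*\|^2\le g(x_{[N]})\le\gamma^{\,2\left(N-C(r+1)\log(r+2)\right)}\,g(x^0).\tag{20}$$
*The constant $C$ depends only on $K,\gamma,\mu,L,m,M$ and, unless $\omega\equiv0$, on $\omega$, $\|F(x^*)\|$ and $g(x^0)$. It does not otherwise depend on $\mathbb S$, $r$ or $\dim H$.*

(b) *The iterates converge strongly to $x^*$, and*
$$\limsup_{N\to\infty}\|x_{[N]}-x^*\|^{1/N}\le\rho_e(A).$$

*Proof.* Part (b) follows from (a) and (6). The first inequality in (20) is (7). We prove the second in three steps. The constants $C_1,C_2,C_3$ depend only on the quantities allowed for $C$.

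(i) *One suitable index fails $O(r+1)$ times.* Choose a rational $\beta\in(\rho(K),\gamma)$, and let $c,\epsilon,n_0,C_0$ be given by Theorem 5.1. Choose $n\ge\max\{2,n_0\}$ with $n^5\beta^{2n}\le\frac12$ and $\beta n^{5/(2n)}<\gamma$. Let $i$ be the index of the pair $(\beta,n)$, so that $\gamma_i<\gamma$.

Take $\delta$ from Lemma 5.2, and $N_1$ from Lemma 7.1 with $\varepsilon=\alpha\delta^2$. If $\omega\equiv0$, take $N_1=0$ instead. Every failed sweep of index $i$ that begins at a count $N\ge N_1$ is then $\epsilon$-linear.

At most $N_1$ sweeps begin earlier. By (14), after these sweeps
$$\|\theta_i-\theta^*\|\le1+3N_1/\beta+\sqrt{C_0(r+1)}.$$
Every later failure of index $i$ satisfies (16), and $\theta_i$ changes at no other time. Hence, throughout the run,
$$f_i\le N_1+\frac{n^2}c\Big(1+3N_1/\beta+\sqrt{C_0(r+1)}\Big)^2\le C_1(r+1).$$

(ii) *This index is eventually always available.* It is available whenever $h(N)\ge2^in(C_1(r+1)+1)$. This holds for all $N\ge N_0$, where $N_0$ is an integer with
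$$1\le N_0\le C_2(r+1)\log(r+2).$$
So every iteration that begins at a count of at least $N_0$ is a sweep with an index $j$ satisfying $\gamma_j\le\gamma_i$.

(iii) *Counting the evaluations.* The iterations that begin before the count $N_0$ end by the count $2N_0$. By (19), at least $N-2N_0-2h(N)$ of the first $N$ evaluations therefore belong to completed successful sweeps with $\gamma_j\le\gamma_i$. Consequently
$$g(x_{[N]})\le\gamma_i^{\,2(N-2N_0-2h(N))}g(x^0).$$
This bound is trivially true if the exponent is negative or the algorithm has stopped. Since $\gamma_i<\gamma$ and $h(N)=o(N)$, we have $\gamma_i^{N-2h(N)}\le C_3\gamma^N$ for all $N$. Finally, choose $C$ so that $C_3\gamma_i^{-2N_0}\le\gamma^{-C(r+1)\log(r+2)}$. This gives (20). $\square$

**Corollary 7.1.** *Let Assumptions 2.1 and 3.1 hold.*

(i) *If $\dim H<\infty$, or $A$ is a multiple of the identity plus a compact operator, then $\|x_{[N]}-x^*\|^{1/N}\to0$.*

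(ii) *If $A=A_1+A_2$, where $A_2$ is compact and $A_1$ is self-adjoint with spectrum in $[\mu_1,L_1]\subset(0,\infty)$, then*
$$\limsup_{N\to\infty}\|x_{[N]}-x^*\|^{1/N}\le\frac{\sqrt{L_1}-\sqrt{\mu_1}}{\sqrt{L_1}+\sqrt{\mu_1}}.$$

*Proof.* In (i), $W_e(A)$ has at most one point, so $\rho_e(A)=0$. In (ii), $W_e(A)\subseteq[\mu_1,L_1]$, and the right-hand side is the classical Chebyshev value of $\rho([\mu_1,L_1])$. $\square$

For comparison, take $\mathbb S=\mathbb R^2\cong\mathbb C$, $\Omega(x,y)=\frac12\|x-y\|^2$ and $F(x)=\lambda x$, with $\operatorname{Re}\lambda=\mu<|\lambda|=L$. Every step of the method of [1] multiplies the error by $|1-t\lambda|\ge\sqrt{1-\mu^2/L^2}$, whatever the step length $t$. On the same problem the present method is R-superlinear.

**Remark 7.1.** Suppose that the upper bound of Assumption 3.1 holds only on bounded sets, with $M$ depending on the set. Then accept a new point $y$ in Steps 2 and 3 only if, in addition, $\langle F(y),y-x^0\rangle\le1$, and count a rejected sweep as failed. By strong monotonicity this keeps the iterates in a bounded set, on which (7) holds with some $\alpha>0$. Every feasible point near $x^*$ passes the test, because $\langle F(x^*),x^*-x^0\rangle\le0$. Lemma 4.1 is needed only for sweeps near $x^*$. The proof of Theorem 7.1(b) therefore still applies, with $N_1$ always taken from Lemma 7.1.

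## 8. Optimality of the convergence factor

A *deterministic feasible method* is given $\mathbb S$ and $x^0\in\mathbb S$. It chooses each evaluation point, and each output $x_{[N]}$, in $\mathbb S$, as an arbitrary function of the values of $F$ seen so far. Its other computations are unrestricted. In the next theorem it may also know the operator $A$.

**Theorem 8.1.** *Let $\dim H=\infty$, and let $A$ be a bounded operator satisfying (4) on $H$. There is a closed subspace $\mathbb S$ with the following property. For every deterministic feasible method there are an orthogonal operator $U$ on $H$ and $x^*\in\mathbb S$ with $\|x^*\|\le1$ such that, for $F(x)=UAU^{-1}(x-x^*)$ and $x^0=0$,*
$$\|x_{[N]}-x^*\|\ge\frac{\rho_e(A)^N}{3(N+1)^{5/2}},\quad\forall N\ge1.\tag{21}$$

*Proof.* Write $K=W_e(A)$ and $\rho=\rho(K)$. We may assume $\rho>0$, so that $K$ is infinite. Call subspaces $E,E'$ *decoupled* if $E'$ is orthogonal to $E$, $AE$ and $A^{\mathsf T}E$. The vectors decoupled from a finite-dimensional subspace form a closed subspace of finite codimension.

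(i) *Let $\lambda\in K$. Every closed subspace $Y$ of finite codimension contains planes on which the compression of $A$ has an eigenvalue arbitrarily close to $\lambda$.*

Choose successively unit vectors $v_k\in Y_{\mathbb C}$ with $\langle Av_k,v_k\rangle\to\lambda$, such that the real spaces $\operatorname{span}\{\operatorname{Re}v_k,\operatorname{Im}v_k\}$ are pairwise decoupled. Pass to a subsequence along which $\langle v_k,\bar v_k\rangle$ and $\langle Av_k,\bar v_k\rangle$ converge. The unit vectors $w_k=(v_k+\mathrm iv_{k+1})/\sqrt2$ satisfy $\langle Aw_k,w_k\rangle\to\lambda$ and
$$\langle w_k,\bar w_k\rangle=\tfrac12\big(\langle v_k,\bar v_k\rangle-\langle v_{k+1},\bar v_{k+1}\rangle\big)\to0.$$
In the same way $\langle Aw_k,\bar w_k\rangle\to0$. For large $k$, the space $\operatorname{span}\{\operatorname{Re}w_k,\operatorname{Im}w_k\}$ is therefore a plane. The matrix of the compression of $A$ to it, in the basis $w_k,\bar w_k$, tends to $\operatorname{diag}(\lambda,\bar\lambda)$.

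(ii) *A vector that Krylov spaces approximate slowly.*

For each $n\ge1$ take $n+1$ points of $K$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $K$. By (5), they are bounded by $\rho^{-n}$ at the origin. For all sufficiently close nodes $\lambda_{n,0},\dots,\lambda_{n,n}$, Lagrange interpolation thus gives
$$1\le2\rho^{-n}\sum_{l=0}^n|p(\lambda_{n,l})|\quad\text{whenever }\deg p\le n,\ p(0)=1.\tag{22}$$

Using (i), choose alternately planes $E_{n,l}$ $(n\ge1,\ 0\le l\le n)$ and lines $\mathbb Re_1,\mathbb Re_2,\dots$ with $\|e_j\|=1$, all pairwise decoupled. We choose them so that the compressions to the planes have eigenvalues $\lambda_{n,l}$ satisfying (22). Let $T$ be the compression of $A$ to the closed sum of all these spaces. It is block diagonal, and each $e_j$ is an eigenvector of $T$.

Let $w$ be a unit eigenvector of the adjoint of the block on $E_{n,l}$, for the eigenvalue $\bar\lambda_{n,l}$. One vector $z_{n,l}$ of a real orthonormal basis of $E_{n,l}$ satisfies $|\langle z_{n,l},w\rangle|\ge1/\sqrt2$. Then $\|p(T)z_{n,l}\|\ge|p(\lambda_{n,l})|/\sqrt2$ for every real polynomial $p$. Put
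$$z=\sum_{n\ge1}\sum_{l=0}^n\frac{z_{n,l}}{(n+1)^2},\qquad V_0=\{0\},\qquad V_N=\operatorname{span}\{Tz,\dots,T^Nz\}.$$
We have $\|z\|\le1$. Keeping only the planes with $n=N$, and using (22) and the Cauchy–Schwarz inequality, we get
$$\operatorname{dist}(z,V_N)^2=\min_{\deg p\le N,\ p(0)=1}\|p(T)z\|^2\ge\frac{\rho^{2N}}{8(N+1)^5}.\tag{23}$$

For small $t>0$ we have $\|I-tT\|<1$, so $z$ lies in the closure of $\bigcup_NV_N$. Together with (23), this shows that the spaces $V_N$ increase strictly. Let $\mathbb S$ be the closed span of all $V_N$ and all $e_j$. It contains $z$ and is invariant under $T$. Hence $T=\Pi_{\mathbb S}A$ on $\mathbb S$.

(iii) *Construction of $U$.*

Fix an orthonormal basis of $\mathbb S$. We define an isometry $U$ with values in $\mathbb S$ in stages $N=0,1,\dots$. At the start of stage $N$, the first $N$ values of $F$ have been given to the method, and $U$ is defined on $V_N\oplus\operatorname{span}\{e_1,\dots,e_{3N}\}$. These values determine the output $x_{[N]}$ (with $x_{[0]}=0$) and the next evaluation point $y_{N+1}$.

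First extend $U$ isometrically to $e_{3N+1},e_{3N+2},e_{3N+3}$ so that its range contains $x_{[N]}$, $y_{N+1}$ and the $(N+1)$st basis vector. Then
$$U^{-1}x_{[N]},\ U^{-1}y_{N+1}\in V_N\oplus\operatorname{span}\{e_1,\dots,e_{3N+3}\}.\tag{24}$$
Next extend $U$ isometrically to $V_{N+1}$. Both extensions are possible because $\dim\mathbb S=\infty$.

Let $\xi=U^{-1}y_{N+1}-z$. By (24), $U$ is now defined at $T\xi$. Give the method the value
$$UT\xi+(I-\Pi_{\mathbb S})A\xi .$$

In the limit, $U$ extends to an isometry of $\mathbb S$ whose range contains an orthonormal basis, so it is onto $\mathbb S$. Extend it by the identity on $\mathbb S^\perp$, and put $x^*=Uz$. The value given at stage $N$ equals $UA\xi=F(y_{N+1})$. We have thus described the run of the method on $F$, and $x^*$ solves (1) because $F(x^*)=0$.

The vectors $e_j$ are orthogonal to $z$ and to $V_N$. Hence (24) gives
$$\|x_{[N]}-x^*\|=\|U^{-1}x_{[N]}-z\|\ge\operatorname{dist}(z,V_N),$$
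and (21) follows from (23). $\square$

Fix $A$ as in Theorem 8.1. Consider all problems satisfying Assumption 2.1 whose derivative at the solution is orthogonally similar to $A$. Compression does not increase $\rho_e$, so Theorems 7.1 and 8.1 show that the least R-factor a deterministic feasible method can guarantee on this class is exactly $\rho_e(A)$. This is a worst case over $\mathbb S$. A particular feasible set, such as $\mathbb S=H$, may allow a smaller factor.

## 9. Conclusion

The strong convergence obtained in [1] can be achieved by a descent method that needs no Lipschitz condition on $F$ or $\nabla F$, no compatibility condition on $\Omega$, and no knowledge of $\mu$. For a strongly monotone mapping that is bounded on bounded sets and differentiable at the solution, its R-factor per evaluation is at most $\rho_e(\nabla F(x^*))$. In the worst-case sense of Section 8, no deterministic feasible method does better. These results concern the number of evaluations of $F$. The constant in (20) may be very large, and no claim is made about the arithmetic cost of the auxiliary problems or about randomized methods.
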